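# Worst-Case Efficiency of the Score Based Test for Functional Linear Concurrent Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine by what factor the best possible test can reduce the number of subjects needed by the score test of Ghosal and Maity for functional linear concurrent regression. We work in their Gaussian random effects model, with known error covariance and a centered covariate observed without error on a common grid. Let the level be $\alpha\le1/4$ and the required power be $1-\delta\ge3/4$. With $k$ basis functions, $K$ error principal components and a covariate of comparable variance over time, the worst-case factor at fixed $\alpha$, $k$ and $K$ has exact order $\delta^{-d/\{k(k-d)\}}$, where $d=\min(K,k-1)$. Over all designs we find the factor with its sharp constant as $\alpha\delta\to0$. Up to $\sqrt2$, this loss already occurs between the score test and the same test on a coarser time grid. The likelihood ratio test has a much smaller but still unbounded worst-case loss, whose order we also find. A test based on Mallows' $C_p$ is within an absolute constant of the best test for all these designs, levels and powers.

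## 1 Introduction

In functional linear concurrent regression, a response curve depends on a covariate curve through the value of the covariate at the same time (Ramsay and Silverman, 2005). A basic question is whether the slope function vanishes. One approach is to calibrate a test by the bootstrap, as in Wang et al. (2018). Ghosal and Maity (2018) gave a much cheaper procedure. They expand the slope in splines, turn a ridge penalty into a random effect, and apply a one-sided score test to its variance. Dependence within curves is handled by a covariance made of finitely many principal components plus white noise. Their simulations show higher power than a bootstrapped F test.

The question studied here is how much room for improvement remains. Variance component score tests are locally most powerful (Lin, 1997; Goeman et al., 2006), but this concerns alternatives at which the power is close to the level. Studies are planned for high power. We therefore compare the number of subjects that the score test needs with the number needed by the Neyman–Pearson test that knows the true variance component.

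It has long been known that local optimality can mislead; see Omelka (2005) for numerical comparisons. Kallenberg (1981) found the rate at which the shortcoming of a locally most powerful test vanishes in a fixed curved exponential family. Westfall (1989) showed that this test has the highest asymptotic power in a class of invariant tests for unbalanced ANOVA under Pitman alternatives. Those asymptotics do not apply here, because all subjects share one draw of the random effect. Janssen (2000) showed that every nonparametric test is far from the envelope in most individual directions. Our alternatives form a single ordered family, so that obstruction is absent. The closest work is on point optimal tests (King, 1987) and the minimax ridge-type test of Liu, Li and Lin (2022), which tune a quadratic form to recover power that the score test loses. Liu, Liu and Lin (2023) combine base tests and establish optimality in the Bahadur sense. We know of no earlier determination of the worst-case sample size ratio over designs for the score or likelihood ratio test, nor of a test shown to bound this ratio uniformly in design, level and power.

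In this article we obtain such results. The mechanism is that whitening by the error covariance splits the information about the slope into two scales. Up to $K$ directions can be masked by the error curves and gain little from a denser grid, while the others gain in proportion to the number of time points. The score test gives almost no weight to the masked directions. Its loss is therefore governed jointly by the numbers of basis functions and principal components, and more measurements per subject can make it worse.

Section 2 sets up the model and states the theorems. Section 3 gives an example with seven basis functions, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 Methodology

### 2.1 Modeling framework

For subjects $i=1,\dots,n$, let
$$Y_i(t)=\beta_0(t)+X_i(t)\beta_1(t)+\epsilon_i(t)$$
be observed at $t_1,\dots,t_m\in[0,1]$. Write $Y_i,X_i,\epsilon_i\in\mathbb R^m$ for the sampled vectors. The errors are independent $N(0,\Sigma)$, where $\Sigma=G+\sigma^2I$, $G\succeq0$ and $\sigma^2>0$. As in Theorem 2.1 of Ghosal and Maity (2018), $\Sigma$ is known and we condition on the covariates. We assume that $\sum_iX_i=0$ and that $R=n^{-1}\sum_iX_iX_i^T$ has positive diagonal.

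The slope lies in the span of $k$ continuous basis functions, for example cubic B-splines. Let $\Phi$ be the $m\times k$ matrix of grid values of an $L^2$-orthonormal basis of this span, assumed to have rank $k$. The random effects model that comes from the ridge penalty is
$$Y_i=\beta_0+Z_i\gamma+\epsilon_i,\qquad Z_i=\operatorname{diag}(X_i)\Phi,\qquad\gamma\sim N(0,\tau_1I_k),$$
with $\gamma$ independent of the errors. The intercept may be fixed or an independent random effect. We test $\tau_1=0$ against $\tau_1>0$, and call $(\Phi,R,\Sigma)$ a *design*.

### 2.2 Equivalent sequence model

With $\circ$ denoting the entrywise product, put
$$U=n^{-1/2}\sum_iZ_i^T\Sigma^{-1}Y_i,\qquad\Lambda=\Phi^T(R\circ\Sigma^{-1})\Phi .$$
Since $\sum_iZ_i=0$, the likelihood ratio of a given $\gamma$ against $\gamma=0$ is $\exp(\sqrt n\gamma^TU-n\gamma^T\Lambda\gamma/2)$, whatever the intercept. Thus $U\sim N(0,\Lambda+n\tau_1\Lambda^2)$ is sufficient for $\tau_1$, even if the intercept is known. Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the eigenvalues of $\Lambda$. The coordinates of $\Lambda^{-1/2}U$ in an eigenbasis are
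$$z_\ell=(1+\tau\lambda_\ell)^{1/2}\xi_\ell,\qquad\tau=n\tau_1,\qquad\xi_\ell\overset{iid}\sim N(0,1).$$
We write $\mathbb P_\tau$ for their law.

All our examples are *two-sample designs*. In these, $X_i(t)\equiv\pm1$ in two groups of equal size, and $G=\Phi\Gamma\Phi^T$ with $\Gamma\succeq0$. Direct multiplication gives
$$\Lambda^{-1}=\Gamma+\sigma^2(\Phi^T\Phi)^{-1}.\tag{1}$$
Taking $\sigma^2$ small shows that every positive spectrum occurs.

### 2.3 Testing methods

For $u\ge0$, let $w_\ell(u)=u\lambda_\ell/(1+u\lambda_\ell)$. We consider
$$T_S=\sum_\ell\lambda_\ell(z_\ell^2-1),\qquad T_L=\sup_{u\ge0}\sum_\ell\{w_\ell(u)z_\ell^2-\log(1+u\lambda_\ell)\},$$
$$T_C=\sup_{u\ge0}\sum_\ell\big[\{2w_\ell(u)-w_\ell(u)^2\}z_\ell^2-2w_\ell(u)\big].$$
Each test rejects when its statistic exceeds its upper $\alpha$ quantile under $\mathbb P_0$. Throughout, $0<\alpha,\delta\le1/4$.

The score for $\tau_1$ is $nT_S/2$. Ghosal and Maity truncate it at zero, which does not change the test at these levels. Indeed, $\mathbb P(\sum b_\ell\xi_\ell^2<x)\le\mathbb P(\xi_1^2<x)$ for $x<1$ and nonnegative $b_\ell$ summing to one (Roosta-Khorasani et al., 2015), so $\mathbb P_0(T_S>0)>0.31$.

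The statistic $T_L$ is the likelihood ratio statistic, in the spectral form familiar from Crainiceanu and Ruppert (2004). The statistic $T_C$ is the amount by which the best ridge fit lowers the $C_p$ criterion of Mallows (1973), relative to the null fit. Testing by estimated risk goes back at least to Eubank and Hart (1992).

Let $N_S$, $N_L$ and $N_C$ be the infima of the values of $\tau$ at which the three tests have power at least $1-\delta$. Let $N_*$ be the infimum of the values at which *some* level $\alpha$ test has that power. Define
$$r_S=N_S/N_*,\qquad r_L=N_L/N_*,\qquad r_C=N_C/N_* .$$
Since $\tau=n\tau_1$, these are ratios of required numbers of subjects at a fixed design and effect size, up to rounding. They are at least one and do not change when the spectrum is rescaled. We write
$$L=\log(1/\alpha),\qquad B=\log(1/\delta).$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

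### 2.4 Efficiency of the score test

The first result fixes the two dimensions that the user of the test has to choose.

**Theorem 2.1.** *Fix $\alpha$, a basis of size $k\ge2$ and an integer $K\ge0$, and put $d=\min(K,k-1)$. Consider all designs, on grids of any size, that satisfy:*

*a) $G$ has rank at most $K$;*

*b) $\Phi^T\operatorname{diag}(R)\Phi$ has condition number at most $4$.*

*Then, with constants depending only on $\alpha$ and the basis,*
$$\sup r_S\asymp\delta^{-d/\{k(k-d)\}}.$$
*This order is attained by one fixed two-sample model, observed at $m\asymp\delta^{-1/(k-d)}$ equispaced points.*

Appendix B contains the proof. Condition b) says that the problem would be well conditioned if the errors were white, so the loss is caused by the error curves. The simulations of Ghosal and Maity use $k=7$ and errors with $K=2$, for which the exponent is only $2/35$. With the same basis and $K\ge6$ it is $6/7$.

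Next we remove both conditions. Let $F$ be the $\chi_1^2$ distribution function, and define $a$ and $q$ by $F(a)=1-\alpha$ and $F(q)=\delta$.

**Theorem 2.2.** *Over all designs, with any number of basis functions, $\sup r_S\asymp L/(\delta\sqrt{L+B})$. Moreover, as $\alpha\delta\to0$ in any manner,*
$$\sup r_S=\{1+o(1)\}\,\bar r,\qquad\bar r=\frac{a}{2\sqrt q\,(2\sqrt L+\sqrt{2B})}.$$

For fixed power and $\alpha\to0$, this gives $\bar r\sim\frac12\sqrt{\log(1/\alpha)/q}$. For fixed level and $\delta\to0$, it gives $\bar r\sim a/\{2\delta\sqrt{\pi\log(1/\delta)}\}$. In the extremal design, most of this gain is available by discarding data.

**Theorem 2.3.** *For each $(\alpha,\delta)$ one can choose a spline basis, a two-sample model and two nested equispaced grids so that, as $\alpha\delta\to0$,*
$$\frac{N_S(\text{fine grid})}{N_S(\text{coarse grid})}\ge\{1-o(1)\}\frac{a}{4\sqrt q\,(\sqrt L+\sqrt B)}\ge\{1-o(1)\}\frac{\bar r}{\sqrt2}.$$

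Both theorems are proved in Appendix C. A test on the coarse grid is also a test on the fine grid, so by Theorem 2.2 the ratio in Theorem 2.3 cannot exceed $\{1+o(1)\}\bar r$.

### 2.5 Extension to other tests

Fitting the model under the alternative removes most of the loss, but not all of it.

**Theorem 2.4.** *Over all designs, uniformly in $0<\alpha,\delta\le1/4$,*
$$\sup r_L\asymp1+\frac{B}{L+\log B}.$$

The remaining loss comes from the log-determinant. To reach a weakly identified direction, the likelihood ratio test must pay $\log(1+u\lambda_1)$ for the strongest one, and this is unbounded. The $C_p$ penalty is at most $2$ per direction.

**Theorem 2.5.** *There is an absolute constant $A_0$ such that $r_C\le A_0$ for every design and all $0<\alpha,\delta\le1/4$.*

These two results are proved in Appendix D. The $C_p$ test does not depend on $\delta$ or $\tau_1$. It needs a one-dimensional search, and its null law can be simulated from the same $k$ eigenvalues that the score test uses.

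## 3 Numerical Example

Take $\alpha=\delta=0.05$, $k=7$ and the spectrum $(1,0.02,\dots,0.02)$. This spectrum arises under the conditions of Theorem 2.1 with $K=6$. To see this, rotate the basis so that $\Phi^T\Phi=\operatorname{diag}(\mu_1,\dots,\mu_7)$. In (1), take $\sigma^2=\mu_1$ and $\Gamma$ diagonal with entries $0$ and $50-\mu_1/\mu_\ell$ for $\ell\ge2$.

The null $95\%$ point of $\sum\lambda_\ell z_\ell^2$ exceeds $3.84$. At $\tau=520$ the score test therefore accepts if $521\xi_1^2\le Q$, where $Q=3.84-0.228\chi_6^2$ is independent of $\xi_1$. We have $\mathbb EQ=2.472$ and $\mathbb EQ^2<6.735$. Hölder's inequality gives $\mathbb EQ_+^{1/2}\ge(\mathbb EQ)^{3/2}(\mathbb EQ^2)^{-1/2}>1.497$. Since $F(x)\ge\sqrt{2x/\pi}\,e^{-x/2}$, the type II error is at least
$$0.996\times1.497\times\sqrt{2/(521\pi)}>0.052.$$

Compare the level $0.05$ test that rejects when $\sum z_\ell^2>14.07$. At $\tau=130$ its statistic is $131\xi_1^2+3.6\chi_6^2$. We have $\mathbb P(\chi^2_6\le3.91)<0.312$ and $\mathbb E(3.91-\chi_6^2)_+<0.408$. By $F(x)\le\sqrt{2x/\pi}$ and Cauchy–Schwarz, its type II error is at most
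$$\sqrt{7.2/(131\pi)}\,\sqrt{0.312\times0.408}<0.048.$$

So at the $5\%$ level and $95\%$ power, with seven basis functions, the score test can need more than four times as many subjects as an ordinary chi-square test.

## 4 Discussion and Future Work

The worst-case loss of the score test grows slowly with the required power when the basis is much larger than the number of error components. It grows quickly when the two are comparable. The $C_p$ test avoids this at a bounded cost, although the constant $A_0$ from our proof is far too large for planning a study. Its best value is open.

Power here is averaged over the random slope, which is the alternative that defines the score test. We make no claim of optimality at each fixed slope. Knowledge of $\Sigma$ is not the cause of the loss. At a fixed design with $\tau_1=\tau/n$, the matrix $n^{-1/2}\sum X_iY_i^T$ is bounded in probability. A consistent estimate of $\Sigma$ therefore changes $U$ and $\Lambda$ by $o_p(1)$ and leaves the limiting power of the score test unchanged. Bounds that are uniform over designs with an estimated covariance, and extensions to noisy or multiple covariates, are not covered.

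## References

Crainiceanu, C. M. and Ruppert, D. (2004), "Likelihood ratio tests in linear mixed models with one variance component," *JRSS B*, 66, 165–185.

Eubank, R. L. and Hart, J. D. (1992), "Testing goodness-of-fit in regression via order selection criteria," *Annals of Statistics*, 20, 1412–1425.

Ghosal, R. and Maity, A. (2018), "A score based test for functional linear concurrent regression," arXiv:1812.04680.

Goeman, J. J., van de Geer, S. A., and van Houwelingen, H. C. (2006), "Testing against a high dimensional alternative," *JRSS B*, 68, 477–493.

Janssen, A. (2000), "Global power functions of goodness of fit tests," *Annals of Statistics*, 28, 239–253.

Kallenberg, W. C. M. (1981), "The shortcoming of locally most powerful tests in curved exponential families," *Annals of Statistics*, 9, 673–677.

King, M. L. (1987), "Towards a theory of point optimal testing," *Econometric Reviews*, 6, 169–218.

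Kneip, A. (1994), "Ordered linear smoothers," *Annals of Statistics*, 22, 835–866.

Laurent, B. and Massart, P. (2000), "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, 28, 1302–1338.

Lin, X. (1997), "Variance component testing in generalised linear models with random effects," *Biometrika*, 84, 309–326.

Liu, Y., Li, Z., and Lin, X. (2022), "A minimax optimal ridge-type set test for global hypothesis with applications in whole genome sequencing association studies," *JASA*, 117, 897–908.

Liu, Y., Liu, Z., and Lin, X. (2023), "Ensemble methods for testing a global null," arXiv:2310.10407.

Mallows, C. L. (1973), "Some comments on $C_p$," *Technometrics*, 15, 661–675.

Omelka, M. (2005), "The behavior of locally most powerful tests," *Kybernetika*, 41, 699–712.

Ramsay, J. and Silverman, B. (2005), *Functional Data Analysis*, Springer.

Roosta-Khorasani, F., Székely, G. J., and Ascher, U. M. (2015), "Assessing stochastic algorithms for large scale nonlinear least squares problems using extremal probabilities of linear combinations of gamma random variables," *SIAM/ASA Journal on Uncertainty Quantification*, 3, 61–90.

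Shannon, C. E., Gallager, R. G., and Berlekamp, E. R. (1967), "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, 10, 65–103.

Wang, H., Zhong, P.-S., Cui, Y., and Li, Y. (2018), "Unified empirical likelihood ratio tests for functional concurrent linear models and the phase transition from sparse to dense functional data," *JRSS B*, 80, 343–364.

Westfall, P. H. (1989), "Power comparisons for invariant variance ratio tests in mixed ANOVA models," *Annals of Statistics*, 17, 318–326.

## Appendix A: Preliminary lemmas

Our three statistics and the Neyman–Pearson statistics are nondecreasing in each $z_\ell^2$. Their powers, and the power envelope, are therefore nondecreasing in $\tau$. We use the following bound of Laurent and Massart (2000, Lemma 1). For $b_\ell\ge0$ and $x>0$,
$$\mathbb P\Big\{\sum b_\ell(\xi_\ell^2-1)>2\|b\|_2\sqrt x+2\|b\|_\infty x\Big\}\le e^{-x}.\tag{2}$$

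Put $h(x)=\log(1+x)-x/(1+x)$ and $\psi(x)=x-\log(1+x)$. For $x\ge0$,
$$\tfrac12\{x/(1+x)\}^2\le h(x)\le\psi(x)\le\min\{x^2/2,\ x^2/(1+x)\},\qquad h(x)\le\tfrac12\log(1+x^2).$$
Define
$$H(u)=\tfrac12\sum h(u\lambda_\ell),\qquad D(u)=\tfrac12\sum w_\ell(u)^2.$$
Then $uH'(u)=D(u)$ and $D\le2H$. Also $H(u)\le D(u)$ when $u\lambda_1\le1$, because $-\log(1-w)-w\le w^2$ for $0\le w\le1/2$.

Let $s>0$, and then $\nu>0$, be the unique solutions of
$$H(s)+\sqrt{D(s)}=B-\log2,\tag{3}$$
$$\tfrac12\sum\psi(\rho_\ell)+\Big(\tfrac12\sum\rho_\ell^2\Big)^{1/2}=L-\log2,\qquad\rho_\ell=\frac{\nu\lambda_\ell}{1+s\lambda_\ell}.\tag{4}$$
Set $N_0=s+\nu$. We record that
$$D(s)\ge1/8,\qquad\sum\rho_\ell^2\gtrsim L.\tag{5}$$
Indeed, $D(s)<1/8$ would force $s\lambda_1<1$, and the left side of (3) would be below $1/8+8^{-1/2}<\log2$. The second bound follows from $\psi(x)\le x^2/2$ and $L\ge\log4$.

**Lemma A.1.** $N_*\ge N_0$.

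*Proof.* We use the tilting argument of Shannon et al. (1967). Let $\mathbb Q$ and $\mathbb P$ be equivalent laws, put $Y=\log(d\mathbb Q/d\mathbb P)$, and suppose $\mathbb Q(\mathcal A)\ge1/2$. Jensen's inequality, followed by Cauchy–Schwarz for $\operatorname{cov}_{\mathbb Q}(Y,1_{\mathcal A})$, gives
$$\mathbb P(\mathcal A)\ge\mathbb Q(\mathcal A)e^{-\mathbb E_{\mathbb Q}(Y\mid\mathcal A)}\ge\mathbb Q(\mathcal A)e^{-\mathbb E_{\mathbb Q}Y-\operatorname{sd}_{\mathbb Q}Y}.$$

Take $s<\tau<N_0$. Under $\mathbb Q$, let the $z_\ell$ be independent centered normals with variances $(1+\tau\lambda_\ell)/(1+s\lambda_\ell)$. For $\mathbb P=\mathbb P_0$, the mean plus standard deviation of $Y$ is the left side of (4) with $\tau-s$ in place of $\nu$. This is less than $L-\log2$. So every level $\alpha$ rejection region has $\mathbb Q$-probability below $1/2$.

For $\mathbb P=\mathbb P_\tau$, the mean plus standard deviation is the left side of (3). The acceptance region therefore has $\mathbb P_\tau$-probability above $\delta$. Apply this to the Neyman–Pearson test and let $\tau\uparrow N_0$. ∎

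**Lemma A.2.** *For $b_\ell\in[0,1]$ and real $x$,*
$$\mathbb P_\tau\Big\{\sum b_\ell(z_\ell^2-1)\le x\Big\}\le e^{x/2+\|b\|_2^2/4}\prod(1+\tau b_\ell\lambda_\ell/2)^{-1/2}.$$

*Proof.* Markov's inequality gives the bound $e^{x/2}\prod e^{b_\ell/2}(1+b_\ell+\tau b_\ell\lambda_\ell)^{-1/2}$. Now use $1+b+\tau b\lambda\ge(1+b)(1+\tau b\lambda/2)$ and $\psi(b)\le b^2/2$. ∎

**Lemma A.3.** *The critical values of $T_L$ and $T_C$ are $\lesssim L$.*

*Proof.* The argument is chaining for ordered smoothers, as in Kneip (1994). Under $\mathbb P_0$, both statistics are at most
$$\sup_u\Big\{\sum v_\ell(u)(\xi_\ell^2-1)-\|v(u)\|_2^2/4\Big\},$$
with $v=w$ and $v=2w-w^2$ respectively. Each path starts at zero, is continuous, and increases coordinatewise in $[0,1]^k$. Parametrize it by $t=\|v\|_2^2$, extend it as a constant for $t\ge k$, and write $S(t)=\sum v_\ell(\xi_\ell^2-1)$. The increment of $v$ over $[t,t']$ is nonnegative and has squared norm at most $t'-t$.

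For integers $i\ge0$, put $x_i=L+2\log(2i+4)$. By (2), $S(i)\le i/8+10x_i$ except with probability $e^{-x_i}$. Likewise, for $l\ge1$, the increment of $S$ over a dyadic subinterval of $[i,i+1]$ of length $2^{-l}$ is at most $4\cdot2^{-l/2}(x_i+l)$, except with probability $e^{-x_i-l}$. The exceptional probabilities sum to at most
$$\sum_{i\ge0}e^{-x_i}\sum_{l\ge0}(2/e)^l<\alpha.$$
Outside these events, binary expansion of $t\in[i,i+1]$ gives $S(t)-t/4\le Cx_i-i/8\le C'L$, with absolute constants $C$ and $C'$. ∎

## Appendix B: Proof of Theorem 2.1

Put $f=k-d$. In this appendix, constants may depend on $\alpha$ and the basis.

**The spectrum.** Write $R=\Delta^{1/2}R_0\Delta^{1/2}$ with $\Delta=\operatorname{diag}(R)$, and let $P_G$ be the projection onto the range of $G$. Then $I-P_G\preceq\sigma^2\Sigma^{-1}\preceq I$. Since $R_0$ has unit diagonal, the Schur product theorem gives
$$I-R_0\circ P_G\preceq\sigma^2R_0\circ\Sigma^{-1}\preceq I.$$
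The matrix $R_0\circ P_G$ is positive semidefinite with trace at most $K$, so at most $K$ of its eigenvalues exceed $K/(K+1)$. The quadratic form of the middle matrix is therefore at least $\|\cdot\|^2/(K+1)$ on a subspace of codimension at most $K$. Condition b) and the min-max principle give
$$\lambda_f\ge\lambda_1/\{4(d+1)\}.$$
For $K\ge k-1$ this inequality is trivial.

**Upper bound.** Rescale so that $\lambda_1=1$. By (2), the critical value of $T_S$ is $\lesssim1$. By continuity, the type II error at $N_S$ equals $\delta$. Lemma A.2 with $b=\lambda$ gives the first inequality below, and Lemma A.1 with (3) gives the second:
$$\prod(1+N_S\lambda_\ell^2)\lesssim\delta^{-2}\lesssim\prod(1+N_*\lambda_\ell).$$
In particular $N_S^f\lesssim\delta^{-2}$. Also $N_*\gtrsim1$ by (5).

The ratio $(1+N_*\lambda_\ell)/(1+N_S\lambda_\ell^2)$ is $\lesssim1/r_S$ for $\ell\le f$. For every $\ell$ it is at most $1+N_*/\sqrt{N_S}$. Hence
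$$1\lesssim r_S^{-f}\big(1+\sqrt{N_S}/r_S\big)^d.$$
If $\sqrt{N_S}\le r_S$, then $r_S\lesssim1$. Otherwise $r_S^k\lesssim N_S^{d/2}\lesssim\delta^{-d/f}$, as required.

**Lower bound.** Since $r_S\ge1$, we may assume that $\delta$ is small. In (1), take $\sigma^2=1$ and let $\Gamma$ be diagonal with $f$ zeros and $d$ ones. Use $m=\lceil\delta^{-1/f}\rceil$ equispaced points. Then $\Phi^T\Phi/m\to I$, so b) holds. After division by $m$, the spectrum has $f$ eigenvalues of order $1$ and $d$ of order $1/m$.

The critical value of $\sum\lambda_\ell z_\ell^2$ is at least $\lambda_1a$. So the score test accepts if $\lambda_\ell z_\ell^2\le\lambda_1a/k$ for all $\ell$. Let $\tau=\eta m^2\ge1$ with $\eta\le1$. Each of the last $d$ events has probability $\gtrsim1$, and each of the first $f$ has probability $\gtrsim\tau^{-1/2}$. The type II error is thus $\gtrsim\eta^{-f/2}\delta$. A small constant $\eta$ gives $N_S\gtrsim\delta^{-2/f}$.

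The chi-square test based on $\sum z_\ell^2$ has type II error $\lesssim\prod(\tau\lambda_\ell)^{-1/2}\asymp\tau^{-k/2}m^{d/2}$. Hence $N_*\lesssim\delta^{-(2f+d)/(kf)}$. Dividing gives $r_S\gtrsim\delta^{-d/(kf)}$. ∎

## Appendix C: Proofs of Theorems 2.2 and 2.3

Put $\zeta=2\sqrt L+\sqrt{2B}$. We have $a\asymp L$ and $q\asymp\delta^2$, so $\bar r\asymp L/(\delta\sqrt{L+B})$. As $\alpha\delta\to0$, we have $\zeta\to\infty$ and $\sqrt q/a\to0$. In Steps 1–3 we rescale so that $\lambda_1=1$, and write $V=\sum\lambda_\ell^2$.

**Step 1: a bound for every spectrum.** Let $\kappa=L+\sqrt{VL}$ and $y=N_S/(2\kappa)$. Put
$$\Pi=\prod_{\ell\ge2}(1+y\lambda_\ell^2),\qquad\omega=\sum_{\ell\ge1}\frac{y\lambda_\ell^2}{1+y\lambda_\ell^2}.$$
By (2), the critical value of $T_S$ is at most $2\kappa$. Lemma A.2 with $b=\lambda/\kappa$ gives $(1+y)\Pi\le13\delta^{-2}$. Since $\omega\le1+\log\Pi$ and $yV\le(1+y)\omega$,
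$$\delta^2yV\omega\le13(1+\log\Pi)^2/\Pi.\tag{6}$$

We claim that
$$N_0^2\,\omega/y\gtrsim L+B.\tag{7}$$
Let $B_0$ be a large absolute constant. If $B\le B_0$, then $y\lesssim1$, so $V\lesssim\omega/y$. Now (5) gives $L+B\lesssim\nu^2V\lesssim\nu^2\omega/y$.

Suppose $B>B_0$, and put $\Theta(x)=\frac12\sum\log(1+x\lambda_\ell^2)$. Then $D(s)\le2H(s)\le\Theta(s^2)$ and $\Theta(y)\le B+2$. If $s^2\le y$, then (3) gives $B-\log2\le B/2+1+\sqrt{B+2}$, which is false. So $s^2>y$, and
$$\sum\frac{\lambda_\ell^2}{(1+s\lambda_\ell)^2}\le\frac\omega y.$$
This yields $D(s)\le s^2\omega/(2y)$ and, by (5), $L\lesssim\nu^2\omega/y$. Concavity of $\Theta$ gives $H(s)\le B/2+1+s^2\omega/(4y)$. Then (3) yields $B\lesssim s^2\omega/y$, and (7) follows.

Lemma A.1 and (7) give $r_S^2\lesssim\kappa^2y\omega/(L+B)$. Together with (6),
$$\Big(\frac{r_S}{\bar r}\Big)^2\lesssim\Big(\frac1V+\frac1L\Big)\delta^2yV\omega\lesssim\Big(\frac1V+\frac1L\Big)\frac{(1+\log\Pi)^2}{\Pi}.\tag{8}$$
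In particular, $r_S\lesssim\bar r$ for every design.

**Step 2: the score test on nearly extremal spectra.** Take any sequence of designs with $\alpha\delta\to0$ and $r_S\ge\bar r$. For the sharp upper bound, it suffices to show that $r_S/\bar r\to1$ along a subsequence. We may assume that $\alpha$ and $\delta$ converge.

By (8), $\Pi$ is bounded. Hence so are $\omega$ and $y(V-1)$, and (8) gives $yV\gtrsim\delta^{-2}$. If $\delta\to0$, it follows that $y\gtrsim\delta^{-2}$ and $V-1=O(\delta^2)$. Otherwise $L\to\infty$, and (8) shows that $V$ is bounded. In both cases
$$\sum_{\ell\ge2}\lambda_\ell^2=O(q).\tag{9}$$
Let $j=\lceil\sqrt\zeta\rceil$ and $p=q^{-1}\sum_{\ell>j}\lambda_\ell^2$. Passing to a subsequence, $p\to p_0<\infty$.

Put $\Omega=\sum_{\ell\ge2}\lambda_\ell(\xi_\ell^2-1)$, and let $c$ be the upper $\alpha$ quantile of $\xi_1^2+\Omega$. Then $c\le\{1+o(1)\}a$. If $\alpha\to0$, this follows from (2) and $a\sim2L$. Otherwise $q\to0$, and it follows because $\Omega\to0$ in probability.

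Fix $\eta>0$ and take $\tau=(1+\eta)a/\{q(1+p_0)\}$. Acceptance implies $\xi_1^2\le q\,\Xi$, where
$$\Xi=\Big(\frac{c-\Omega}{\tau q}-\frac1q\sum_{\ell>j}\lambda_\ell^2\xi_\ell^2\Big)_+$$
is independent of $\xi_1$. By (9), $\Omega/(\tau q)\to0$ in $L^2$. Also $\lambda_{j+1}^2=O(q/j)$, so the last term has mean $p$ and variance $O(1/j)$. Hence
$$\limsup\mathbb E\,\Xi\le\Big(\frac{1+p_0}{1+\eta}-p_0\Big)_+<1.$$
Since $F$ is concave on $[0,\infty)$, the type II error is eventually at most $F(q\,\mathbb E\,\Xi)<\delta$. Thus
$$N_S\le\{1+o(1)\}\frac{a}{q(1+p_0)}.\tag{10}$$

**Step 3: the envelope on these spectra.** From $r_S\ge\bar r$ and (10) we get $N_0=O(\zeta/\sqrt q)$. By (9), $N_0^2\sum_{\ell\ge2}\lambda_\ell^2=O(\zeta^2)$, and so $\sqrt{D(s)}=O(\zeta)$.

The first coordinate contributes at most $\frac12\log(1+s)\le B/2+O(\log\zeta)$ to $H(s)$. Coordinates $2,\dots,j$ contribute $O(j\log\zeta)$, and the rest contribute at most $s^2qp/4$. Therefore (3) gives
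$$s^2qp\ge2B-o(\zeta^2).$$

If $s\sqrt q\le1$, then (9) gives $H(s)\le B/2+O(1)$ and $D(s)=O(1)$. In that case $B=O(1)$ by (3), so $q$ is bounded away from zero. Thus $(1+s)\sqrt q$ is always bounded away from zero, and $\rho_1=\nu/(1+s)=O(\zeta)$. It follows that $\sum\rho_\ell^2=O(\zeta^2)$.

In (4), use $\psi(x)\le x$ for $\ell\le j$ and $\psi(x)\le x^2/2$ for $\ell>j$. Since $j\zeta=o(\zeta^2)$,
$$\nu^2qp\ge4L-o(\zeta^2).$$
Adding square roots gives $N_0\sqrt{qp}\ge\{1-o(1)\}\zeta$. With (10),
$$\limsup\frac{r_S}{\bar r}\le\frac{2\sqrt{p_0}}{1+p_0}\le1.$$
This proves the sharp upper bound.

**Step 4: the extremal design.** Fix $(\alpha,\delta)$ for the moment. In (1), take $\Gamma=\operatorname{diag}(0,1,\dots,1)$ and $\sigma^2=mk^{-1/4}$. The coarse grid is $\{i/m:1\le i\le m\}$. The fine grid is defined in the same way with $m'=\lceil k^{1/4}/\sqrt q\rceil m$ points.

Let $k\to\infty$, with $m$ so large that on both grids the matrix $\Phi^T\Phi$, divided by the number of points, tends to $I$ in operator norm. Divide both spectra by $m'/\sigma^2\sim\sqrt{k/q}$. By (1):

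- on the fine grid, $\lambda_1\to1$, $\lambda_2\to0$ and $\sum_{\ell\ge2}\lambda_\ell^2\to q$;
- on the coarse grid, $\lambda_1\to0$ and $\sum_\ell\lambda_\ell^2\to q$.

Let $\xi$ be a standard normal variable independent of $\xi_1$. By the central limit theorem, on the fine grid and for fixed $\tau$,
$$\Big(z_1^2,\ \sum_{\ell\ge2}\lambda_\ell(z_\ell^2-1)\Big)\Rightarrow\big((1+\tau)\xi_1^2,\ \sqrt{2q}\,\xi+\tau q\big).\tag{11}$$
On the coarse grid, $T_S\Rightarrow\sqrt{2q}\,\xi+\tau q$. The limit laws of $T_S$ have continuous and strictly increasing distribution functions, so critical values and error probabilities converge. We may therefore compute in the limit, and then choose a sufficiently large finite $k$ for each $(\alpha,\delta)$.

Fix $0<\eta<1$ and let $\alpha\delta\to0$. The upper $\alpha$ quantile $c$ of $\xi_1^2+\sqrt{2q}\,\xi$ is at least $\{1-o(1)\}a$. Along subsequences with $\alpha\to0$, this holds because $\alpha\ge\frac12\mathbb P(\xi_1^2>c)$. When $\alpha$ stays bounded away from zero, it holds because $q\to0$.

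At $\tau=(1-\eta)a/(2q)$, the limiting score test accepts when
$$\xi_1^2\le q\,\frac{c-\tau q-\sqrt{2q}\,\xi}{q+\tau q}.$$
The fraction is independent of $\xi_1$ and exceeds $1+\eta$ with probability tending to one. Also $F\{(1+\eta)q\}/F(q)-1\gtrsim\eta$. So the type II error eventually exceeds $\delta$, and
$$N_S(\text{fine})\ge(1-\eta)a/(2q).\tag{12}$$

Now consider the test that rejects if $z_1^2>3L$ or if the second statistic in (11) exceeds $2\sqrt{qL}$. Its limiting level is below $\alpha^{3/2}+\alpha/2\le\alpha$. At $\tau=(1+\eta)\zeta/\sqrt q$, its limiting type II error is at most
$$\sqrt{3L/\tau}\ \mathbb P\{\xi>\sqrt B+\eta\zeta/\sqrt2\}\lesssim\delta\sqrt\zeta\,e^{-\eta^2\zeta^2/4}=o(\delta).$$
So eventually $N_*\le(1+\eta)\zeta/\sqrt q$. With (12), and letting $\eta\to0$, this proves the sharp lower bound. When $\alpha\delta$ is bounded away from zero, $\bar r\lesssim1\le r_S$. This completes the proof of Theorem 2.2.

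On the coarse grid, the limiting score test is the one-sided test for a normal shift of size $\tau\sqrt{q/2}$. The upper $\alpha$ and $\delta$ normal quantiles are strictly below $\sqrt{2L}$ and $\sqrt{2B}$. So for large $k$,
$$N_S(\text{coarse})\le2(\sqrt L+\sqrt B)/\sqrt q.$$
With (12), this proves Theorem 2.3. ∎

## Appendix D: Proofs of Theorems 2.4 and 2.5

**Three estimates.** Write
$$w_\ell=w_\ell(s),\quad W_\ell=w_\ell(N_0),\quad\theta=s/N_0,\quad J=\sum w_\ell W_\ell,\quad M=J/\theta .$$
First,
$$1/4\le2D(s)\le J\le M,\qquad\sum W_\ell^2\le M,\qquad L\le4M.\tag{13}$$
The first chain follows from (5), and it implies $\sqrt{D(s)}\le\sqrt2J$. The second bound holds because $\theta W_\ell\le w_\ell$. For the third, note that $\rho_\ell\le w_\ell/\theta$ and $\rho_\ell/(1+\rho_\ell)\le W_\ell$. Then (4) gives $L/2\le\{J/2+\sqrt{D(s)}\}/\theta\le2M$.

Second, for $A\ge1$,
$$\tfrac12\sum\log(1+As\lambda_\ell W_\ell)\ge B+J(\tfrac12\log A-5).\tag{14}$$
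To see this, put $x=s\lambda_\ell W_\ell$. Concavity gives $\log(1+Ax)\ge\log(1+x)+\frac{x}{1+x}\log A$, and $x/(1+x)\ge w_\ell W_\ell$. Moreover,
$$1+x\ge1+s\lambda_\ell w_\ell=(1+s\lambda_\ell)(1-w_\ell+w_\ell^2)\ge(1+s\lambda_\ell)e^{-w_\ell}.$$
So the left side of (14) is at least $H(s)+\frac12J\log A$. Finally, $B-H(s)=\sqrt{D(s)}+\log2\le5J$.

Third,
$$H(N_0)\le2(B+L).\tag{15}$$
Indeed, $1+N_0\lambda_\ell=(1+s\lambda_\ell)(1+\rho_\ell)$ gives
$$h(N_0\lambda_\ell)=h(s\lambda_\ell)+h(\rho_\ell)+\frac{w_\ell\rho_\ell}{1+\rho_\ell}\le2h(s\lambda_\ell)+2\psi(\rho_\ell).$$
Now sum over $\ell$ and use (3) and (4).

Below, $C$ denotes absolute constants that do not depend on $A$.

**Proof of Theorem 2.5.** Put $v_\ell=2W_\ell-W_\ell^2$ and $b=\theta v$. Evaluate the supremum in $T_C$ at $u=N_0$. By Lemma A.3 and (13), acceptance implies
$$\sum b_\ell(z_\ell^2-1)\le\theta\Big(CL+\sum W_\ell^2\Big)\le CJ.$$
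Also $b_\ell\in[0,1]$ and $\|b\|_2^2\le4J$. At $\tau=2AN_0$ we have $\tau b_\ell\lambda_\ell/2\ge As\lambda_\ell W_\ell$. Lemma A.2 and (14) bound the type II error by
$$\delta\exp\{J(C-\tfrac12\log A)\}.\tag{16}$$
This is at most $\delta$ for a large absolute constant $A$. Hence $N_C\le2AN_0\le2AN_*$. ∎

**Upper bound in Theorem 2.4.** By Lemma A.3, acceptance by $T_L$ implies
$$\sum w_\ell(u)(z_\ell^2-1)\le CL+2H(u)\quad\text{for all }u.\tag{17}$$
At $u=N_0$, the right side is $\lesssim M+B$, by (13) and (15). Put $\varphi=M/(M+B)$. Applying Lemma A.2 with $b=\varphi\theta W$ at $\tau=2AN_0/\varphi$ again gives (16). So $r_L\lesssim1+B/M$. In view of (13), this suffices if $M\ge\log B$ or if $B$ is bounded.

Suppose then that $M<\log B$ and $B$ is large, and rescale so that $\lambda_1=1$. By (3) and (13), $H(s)\ge B/2>D(s)$, so $s>1$. Therefore $H(1)\le D(1)\le M/2$, and
$$B/2\le H(s)\le H(1)+D(s)\log s\le M(1+\log s)/2.$$
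For large $B$ this forces $s\ge2B$.

We now use (17) at both $u=N_0$ and $u=1$. With $b=\theta\{\varphi W+w(1)\}/2$, acceptance implies $\sum b_\ell(z_\ell^2-1)\le CJ$. Also $b\le\theta W$, so $\|b\|_2^2\le J$. Set
$$g=(4\varphi)^{-1/(4AM)},\qquad\tau=\frac{4AN_0}{\varphi g}.$$
Since $\sqrt B\le1/(4\varphi)\le2B$ and $4AM\ge1$, we have $1\le g\le s$.

For every $\ell$ we have $\tau b_\ell\lambda_\ell/2\ge As\lambda_\ell W_\ell/g$. For $\ell=1$, the value $w_1(1)=1/2$ gives more:
$$1+\frac{\tau b_1}2\ge\frac{As}{2\varphi g}\ge\frac{1+AsW_1/g}{4\varphi}.$$
We also use the two inequalities
$$\log(1+x/g)\ge\log(1+x)-\min(1,x)\log g,\qquad\min(1,As\lambda_\ell W_\ell)\le4Aw_\ell W_\ell.$$
The first follows by differentiating in $\log g$. The second follows by treating $s\lambda_\ell\le1$ and $s\lambda_\ell>1$ separately. Together these bounds give
$$\sum\log(1+\tau b_\ell\lambda_\ell/2)\ge\sum\log(1+As\lambda_\ell W_\ell)+\log\frac1{4\varphi}-4AM\log g.$$
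The last two terms cancel. So (16) holds, and $N_L\le\tau$ for a large absolute constant $A$. Finally, $g\ge\log g\ge(\log B)/(8AM)$, whence $r_L\lesssim B/\log B$. Since $L\le4M<4\log B$, this is the required bound.

**Lower bound in Theorem 2.4.** Put $j=\lceil L+\log B\rceil$. Since $r_L\ge1$, we may assume that $B/j$ exceeds a large absolute constant. Take the spectrum $(1,\delta,\dots,\delta)$ with $j$ copies of $\delta$. Let $\tau'=\delta^{-1}e^{B/(j+1)}$, so that
$$(\tau')^{-1/2}(\tau'\delta)^{-j/2}=\delta.$$
By (2), the critical value of $\sum(z_\ell^2-1)$ is $\lesssim j$. By Lemma A.2, this test has type II error at most $\delta e^{Cj}(2\tau'/\tau)^{(j+1)/2}$. Thus $N_*\lesssim\tau'$.

Consider the event that $z_1^2\le1/2$ and $z_\ell^2\le B/(2j)$ for all $\ell\ge2$. Concavity of the logarithm gives $B\min(1,u\delta)\le\log(1+u)$. So on this event $\sum w_\ell(u)z_\ell^2\le\log(1+u)$ for all $u$. Hence $T_L=0$, and the test accepts.

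Take $\tau=\eta(B/j)\tau'$ with a small absolute constant $\eta$. When $B/j$ is large enough, $\tau\delta\ge B/j\ge1$. With an absolute constant $c>0$, the event then has probability at least
$$c^{j+1}\tau^{-1/2}\Big(\frac{B}{j\tau\delta}\Big)^{j/2}=\delta\Big(\frac c{\sqrt\eta}\Big)^{j+1}\sqrt{\frac jB}.$$
Since $B\le e^j$, this exceeds $\delta$ when $\eta$ is small enough. Therefore $N_L\ge\eta(B/j)\tau'$, and $r_L\gtrsim B/(L+\log B)$. ∎
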